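# A Short Proof That Weight Sharing Is Finely Competitive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Burch showed that Share, an algorithm for tracking the best expert, has $r$-unfair competitive ratio $1+\frac{8}{r}\ln(n(2r+1))$ for the Metrical Task System (MTS) problem on $n$ equidistant states. We give a simpler proof. The paper contains:

- A change of variables under which the sharing term of the update cancels exactly. The ordinary Weighted Majority argument then gives both the competitive ratio and the partitioning bound of Share, with the original parameters and constants.
- An independent short proof that another algorithm, which follows the perturbed leader among the reduced losses, has the smaller ratio $1+\frac{2}{r}\ln(n+1)$.

**Keywords:** On-line learning, Metrical task systems, Weight sharing, Unfair competitive ratio

## 1. Introduction

Weighted Majority [14, 11] competes with the best single expert, and its analysis takes two steps. The total weight falls whenever the algorithm pays, and the total weight is at least the weight of the best expert. Many applications require more than this.

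*Scenario (a moving target).* A job can run on any of $n$ machines, and the best machine changes over time. Each migration has a price. We want to do almost as well as the best schedule that migrates only occasionally.

The main result of Blum and Burch [5, Theorem 10] is that Share, their version of an algorithm of Herbster and Warmuth [12], achieves this. Share returns part of the weight lost in each step to the experts, so that a discredited expert can recover. The difficulty is that no expert is guaranteed a fixed fraction of the total weight. The off-line player may therefore move to an expert of negligible weight, and the two-step argument fails. Blum and Burch handle this by estimating how much weight that expert collects over a whole segment of the input.

We show that the two-step argument works after all, provided it is applied to the weights mixed with their own average. These mixed weights always have a floor, and the sharing term disappears from their update.

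Bounds of this kind are known for other algorithms as well. They use polynomials in the work function [4], regularization [1], primal-dual updates [8], or mirror descent [7, 10]. The related fixed-share algorithm has a short analysis [9], but its bound grows with the number of trials and so does not by itself give a competitive ratio.

Section 2 fixes the definitions. Section 3 gives the complete proof of the theorem of Blum and Burch and compares it with earlier arguments. Section 4, which that proof does not use, shows what can be gained by changing the algorithm. No proof relies on an outside result.

## 2. Definitions

### 2.1. Tracking experts

There are $n$ experts, also called states, and a sequence of nonnegative vectors $\boldsymbol\ell^1,\dots,\boldsymbol\ell^T$ fixed in advance. A *path* is a sequence of states $s_0,\dots,s_T$. Its *loss* is $L=\sum_t \ell^t_{s_t}$, and it makes a *move* whenever $s_t\ne s_{t-1}$.

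In the decision-theoretic experts setting (Experts-DTF), every $\boldsymbol\ell$ lies in $[0,1]^n$. The algorithm commits to a distribution $\mathbf p$ before seeing $\boldsymbol\ell$, and loses $\mathbf p\cdot\boldsymbol\ell$. A *$k$-segment partition of loss $L$* cuts the trials into $k$ intervals whose best experts lose $L$ in total. It determines a path of loss $L$ with at most $k-1$ moves.

### 2.2. The uniform MTS problem

In the uniform MTS problem [6], the algorithm sees the task $\boldsymbol\ell$ first. It may change state at cost 1, and then pays $\ell_i$ in the state $i$ it occupies. A randomized algorithm that changes its distribution from $\mathbf p$ to $\mathbf p'$ needs to move only the surplus probability. Its expected cost is therefore

$$d(\mathbf p,\mathbf p')+\mathbf p'\cdot\boldsymbol\ell,\qquad\text{where}\quad d(\mathbf p,\mathbf p')=\sum_i (p_i-p_i')_+=\sum_i (p_i'-p_i)_+$$

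and $x_+=\max\{x,0\}$. In the *$r$-unfair* problem, an off-line path with loss $L$ and $m$ moves costs $L+rm$. Let OPT be the least such cost from the given start state. An algorithm has *$r$-unfair competitive ratio* $a$ if its expected cost is at most $a\cdot\mathrm{OPT}+b$, with $b$ independent of the tasks.

### 2.3. Large tasks

Share takes vectors in $[0,1]^n$. As usual [2, 5], a larger task $\boldsymbol\ell$ is presented to it as $N$ copies of $\boldsymbol\ell/N$, for an integer $N\ge\max_i\ell_i$ (see Note 1). We serve the real task in the cheapest of the $N$ states in which Share serves the copies.

The minimum is at most the average, so our local cost is at most Share's. Our states form a subsequence of Share's, so our movement cost is also at most Share's. Splitting does not increase OPT. It thus suffices to analyze Share on tasks in $[0,1]^n$.

## 3. The weight-sharing algorithm

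**Algorithm** Share [5]. Fix $\beta\in(0,1)$ and $\alpha\in(0,1/2]$. Start with all weights $w_i=1$, and use the distribution $p_i=w_i/W$, where $W=\sum_i w_i$. On receiving $\boldsymbol\ell$, set

$$w_i'=w_i\beta^{\ell_i}+\alpha\Delta/n,\qquad\text{where}\quad \Delta=\sum_j w_j(1-\beta^{\ell_j}).$$

Primes denote values after an update, and we write $\epsilon=1-\beta$. Every cost will be charged to the fraction of the weight removed by the penalty,

$$h=\Delta/W=\sum_i p_i(1-\beta^{\ell_i}).$$

**LEMMA 1** *For every path with loss $L$ and $m$ moves,*

$$(1-\alpha)\sum_t h^t\;\le\; L\ln(1/\beta)+m\ln(n/\alpha)+\ln n .$$

**Proof:** Define the *mixed weights*

$$u_i=(1-\alpha)w_i+\alpha W/n ,$$

which all lie between $\alpha W/n$ and $W$. Since $W'=W-(1-\alpha)\Delta$, the two terms containing $\Delta$ in $u_i'$ cancel, leaving

$$u_i'=(1-\alpha)w_i\beta^{\ell_i}+\alpha W/n\;\ge\;\beta^{\ell_i}u_i. \tag{1}$$

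Now follow the mixed weight of the path's current state. It starts at 1. A task served in state $i$ multiplies it by at least $\beta^{\ell_i}$, and a move multiplies it by at least $\alpha/n$. It ends at no more than the total weight. Hence

$$\beta^L(\alpha/n)^m\;\le\;W^{\mathit{final}}\;=\;n\prod_t\bigl(1-(1-\alpha)h^t\bigr)\;\le\;n\,e^{-(1-\alpha)\sum_t h^t}.$$

Taking logarithms gives the claim. ∎

### 3.1. Experts-DTF performance

The function $1-\beta^x$ is concave, so it is at least $\epsilon x$ on $[0,1]$. Therefore

$$\mathbf p\cdot\boldsymbol\ell\le h/\epsilon. \tag{2}$$

**THEOREM 1** ([5, Theorem 9]) *For any $k$-segment partition of loss $L$, the loss of* Share *is at most*

$$\frac{L\ln(1/\beta)+k\ln(n/\alpha)}{(1-\beta)(1-\alpha)} .$$

**Proof:** Sum (2) over the trials and apply Lemma 1, using $m\le k-1$ and $\ln n\le\ln(n/\alpha)$. ∎

### 3.2. MTS performance

We now prove the main theorem. Share's requirement that $\alpha\le1/2$ amounts, here as in [5], to $r\ge 1/2$.

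**THEOREM 2** ([5, Theorem 10]) *Let $\alpha=1/(2r+1)$, $\gamma=\frac1r\ln(n/\alpha)$, and $\beta=\max\{1/2,1-\gamma\}$. Then the $r$-unfair competitive ratio of* Share *on the uniform space is at most*

$$1+8\gamma\;=\;1+\frac8r\bigl(\ln n+\ln(2r+1)\bigr).$$

**Proof:** Since $w_i'\ge w_i\beta^{\ell_i}$ and $W'\le W$, we have $p_i'\ge p_i\beta^{\ell_i}$, and so $d(\mathbf p,\mathbf p')\le h$. Since $\boldsymbol\ell\in[0,1]^n$, we also have $\mathbf p'\cdot\boldsymbol\ell\le\mathbf p\cdot\boldsymbol\ell+d(\mathbf p,\mathbf p')$. By (2), each task therefore costs at most $(2+1/\epsilon)h$. Reaching the initial distribution costs at most 1.

Applying Lemma 1 to an optimal path, we bound the total cost by

$$C\ln(1/\beta)\cdot L\;+\;C\gamma\cdot rm\;+\;(C\ln n+1),\qquad\text{where}\quad C=\frac{1+2\epsilon}{\epsilon}\Bigl(1+\frac1{2r}\Bigr).$$

It remains to bound the two coefficients. We have $\epsilon=\min\{1/2,\gamma\}$, so $\ln(1/\beta)\le\epsilon(1+\epsilon)$. From $r\ge1/2$ and $r\gamma\ge\ln2$ we get $\frac1{2r}\le\min\{1,\gamma\}\le2\epsilon$. Thus

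$$\begin{aligned}
C\ln(1/\beta)&\le(1+2\epsilon)(1+\epsilon)(1+\gamma)\le(1+4\epsilon)(1+\gamma)\le1+7\gamma,\\
C\gamma&\le(1+2\epsilon)^2\gamma/\epsilon=\max\{1,2\gamma\}+(4+4\epsilon)\gamma\le1+8\gamma .
\end{aligned}$$

The total cost is at most $(1+8\gamma)\,\mathrm{OPT}+C\ln n+1$. ∎

### 3.3. Comparison with earlier proofs

The closest argument is that of Blum and Burch [5]. They observe that the share an expert receives is proportional to the drop in $W$. They sum these shares over a segment and identify the worst ordering of shares and penalties. The resulting inequality has the unknown final weight on both sides and must be solved.

Equation (1) starts from the same observation, but it makes the segments, the reordering, and the implicit inequality unnecessary. The estimate $d\le h$ is also present in their movement analysis. Charging every cost directly to $h$ avoids converting movement back into local cost.

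In normalized form, our potential is $-\ln(u_i/W)=-\ln\bigl((1-\alpha)p_i+\alpha/n\bigr)$. Shifting probabilities inside a logarithm is a known device in primal-dual and mirror descent algorithms [7, 8, 10]. Those algorithms are designed around the potential, and they need a further mechanism to keep the probabilities nonnegative. For example, the analysis for stars in [7, Section 3.1] uses a continuous-time differential inclusion, Lagrange multipliers, and a second comparison against the uniform distribution to pay for the movement caused by the shift.

The point of (1), which we have not seen stated before, is that Share's explicit update already fits such a potential exactly. None of that machinery is needed.

## 4. An MTS-style algorithm

The proof of Lemma 1 used two facts about the numbers $\log_\beta u_i$: each rises by at most $\ell_i$, and they stay within a bounded distance of one another. The same facts hold for the *reduced losses*, or work function [4, 6]. Using these directly removes the $\ln r$ term, the restriction on $r$, and the splitting of large tasks.

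The reduced loss $\hat L_i^t$ is the least $r$-unfair cost of starting anywhere, serving the first $t$ tasks, and then ending in state $i$. Thus $\hat L_i^0=0$ and

$$\hat L_i^t=\min\{\hat L_i^{t-1}+\ell_i^t,\;\mu^t+r\},\qquad\text{where}\quad \mu^t=\min_j(\hat L_j^{t-1}+\ell_j^t)=\min_j\hat L_j^t. \tag{3}$$

By definition, each $\hat L_i^t$ is nondecreasing in $t$ and is at most $B=\mathrm{OPT}+r$.

We apply the perturbed-leader rule to these numbers. The rule, and the plan of bounding separately the leader's loss and the number of leader changes, follow Kalai and Vempala [13]. Truncated exponential distributions are familiar from Bartal's random partitions [3]. We have not seen this combination used for the MTS problem.

**Algorithm** Perturb. Let $\eta=\frac1r\ln(n+1)$. At the start, draw independent $Z_1,\dots,Z_n\in[0,r)$ with

$$\Pr[Z_i>z]=\frac{e^{\eta(r-z)}-1}{n}\qquad(0\le z\le r).$$

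Serve task $t$ at the *leader*, the state minimizing $\hat L_i^t-Z_i$. (Ties have probability zero.)

Differentiating shows that the density $f$ of $Z_i$ satisfies, for every real $z$,

$$f(z)\le\eta\bigl(\Pr[Z_i>z]+1/n\bigr). \tag{4}$$

**THEOREM 3** *For $n\ge2$, every $r>0$, and arbitrary nonnegative tasks,* Perturb *has $r$-unfair competitive ratio at most $1+\frac2r\ln(n+1)$.*

**Proof:** Let $M=\min_i(\hat L_i-Z_i)$. Over the whole sequence, $M$ rises by at most $B$.

Let $i$ be the leader at time $t$. The perturbations differ by less than $r$, so $\hat L_i^t<\mu^t+r$. By (3),

$$\ell_i^t=(\hat L_i^t-Z_i)-(\hat L_i^{t-1}-Z_i)\le M^t-M^{t-1}.$$

The total local cost is therefore at most $B$.

To bound movement, carry out each update of $\hat L$ one coordinate at a time. This can only add leader changes. Suppose $\hat L_i$ rises by $\delta$. Condition on all $Z_j$ with $j\ne i$, and let $\theta=\hat L_i-\min_{j\ne i}(\hat L_j-Z_j)$, evaluated before the rise. The leader changes exactly when $\theta<Z_i<\theta+\delta$, and $M$ rises by $\min\{\delta,(Z_i-\theta)_+\}$. By (4),

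$$\Pr[\text{change}]=\int_\theta^{\theta+\delta}f(z)\,dz\;\le\;\eta\int_\theta^{\theta+\delta}\Pr[Z_i>z]\,dz+\frac{\eta\delta}{n}\;=\;\eta\,\mathbf E[\text{rise in }M]+\frac{\eta\delta}{n}.$$

Remove the conditioning and sum. The rises in $M$ total at most $B$, and the $\delta$'s total at most $nB$. So the expected number of leader changes is at most $2\eta B$. Including the move to the first leader, the expected cost is at most $(1+2\eta)(\mathrm{OPT}+r)+1$. ∎

A ratio of the form $1+O(\log n)/r$ was first obtained by Bartal *et al* [4]. The bound for their Odd-Exponent algorithm is about $1+\frac{2e}{r}\ln n$.

## 5. Summary

Once its weights are mixed with their average, Share can be analyzed as Weighted Majority is. The only addition is a factor of $\alpha/n$ for each off-line move. This gives both guarantees that Blum and Burch proved for Share, with their constants. It also connects the two families of algorithms they studied, since the logarithms of the mixed weights behave like reduced losses. Perturbing the true reduced losses gives a smaller ratio by an argument of similar length.

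## Notes

1. Some treatment of large tasks is necessary for Theorem 2 to be true. Take $n=2$ and the single task $(K,0)$ with $K\ge1$. One unsplit update leaves probability at least $\alpha\epsilon/4$ on the first state. The cost is then unbounded in $K$, while $\mathrm{OPT}\le r$. Blum and Burch use splitting in their analysis of Weighted Majority, and Antoniadis *et al* [2, Appendix A.2] state it explicitly for Share.
2. The definition of Share in [5] also permits $\alpha=0$ and $\beta\in\{0,1\}$. At those values a coefficient in Theorem 1 is infinite or undefined, and they do not occur in Theorem 2.
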